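\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Yo}{\mathcal{Y}}
\newcommand{\Xo}{\mathcal{X}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Class}{\mathcal{S}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Otil}{\widetilde{\mathcal O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\LARGE\bf Policy Optimization from One-Point Feedback:\\[3pt]
Minimax Rates for Linear Quadratic Systems}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many rollouts are needed to optimize a linear quadratic
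system when each rollout runs a fixed linear policy and reveals only its
total cost. For well-conditioned systems with $m$ states, $k\le m$ controls
and Gaussian noise, the minimax number of rollouts for accuracy $\epsilon$ is
$m^{5/2}k^{3/2}/\epsilon$ up to logarithmic factors, under both random
initialization and additive noise. For general initial states with squared
norm at most $C_m$, it is $C_m m^2k^2/\epsilon$. These rates improve the
$\Otil(\epsilon^{-2})$ guarantee of Malik et al.\ in both accuracy and
dimension, and disprove their conjecture that its exponent is sharp. The
upper bounds come from a general theorem on non-convex functions that are
analytic along most lines, and from the fact that a random perturbation of a
policy can have norm of order nearly $\sqrt m$ without destabilizing the
system. The lower bounds cover all adaptive algorithms, including those that
query unstable policies. In fixed dimension we also remove the logarithmic
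factors.
\end{abstract}

\section{Introduction}

A simple way to do reinforcement learning is to perturb a policy, run it, and
adjust it according to the cost that comes back. Such derivative-free methods
need neither a model nor a record of the states visited. Their weakness is
that a whole trajectory is reduced to one noisy number. The linear quadratic
regulator (LQR) is the standard setting in which to measure the price of this
reduction.

Fazel et al.~\cite{fazel} showed that the price is polynomial. Malik et
al.~\cite{malik} gave explicit rates: with \emph{one-point} feedback, in which
every rollout has fresh randomness, $\Otil(\epsilon^{-2})$ rollouts yield an
$\epsilon$-optimal policy with probability $3/4$. They conjectured that this
dependence on $\epsilon$ is sharp, and asked for lower bounds and for the
correct dependence on dimension. This paper addresses the resulting question:
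\emph{What is the minimax number of one-point cost evaluations needed to solve
the LQR problem?}

\paragraph{Related work:}
The faster LQR rates that we know of use richer feedback. If two policies can
be run from the same random initial state, $\Otil(1/\epsilon)$ evaluations
suffice~\cite{malik}. Mohammadi et al.~\cite{mohammadi} reduced this to
$\mathcal O(\log(1/\epsilon))$, Toso et al.~\cite{toso} reduced the number of
paired queries further, and Li and Xie~\cite{lixie} proved high-probability
bounds for the method without minibatches. Moghaddam et al.~\cite{moghaddam}
and Ju et al.~\cite{ju} obtain $\Otil(1/\epsilon)$ without paired rollouts,
but they observe states and randomize actions. The lower bounds of Tu and
Recht~\cite{tu} and of Simchowitz and Foster~\cite{simchowitz} also concern
observed trajectories. For the one-point, cost-only oracle, we know of no
published rate below $\epsilon^{-2}$ and no lower bound tailored to it.

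In zero-order optimization, Shamir~\cite{shamir} proved lower bounds of order
$d^2/\epsilon^2$ for smooth strongly convex functions and $d^2/\epsilon$ for
quadratics. The idea of exploiting higher smoothness by cancelling Taylor
terms is due to Fabian~\cite{fabian} and Polyak and Tsybakov~\cite{polyak};
see also~\cite{bach,zhang}. Closest to our general theorem is the work of
Akhavan et al.~\cite{akhavan}, who obtain $d^2\epsilon^{-\beta/(\beta-1)}$ for
globally $\beta$-smooth functions satisfying the Polyak--\L ojasiewicz (PL)
condition. We use the same cancellation idea. That literature suggests an
exponent close to one for LQR, but it does not say how far from a policy one
may query, or how noisy the answers are there. These two quantities determine
the dependence on dimension.

\paragraph{Our contributions}
We prove a convergence theorem for locally smooth PL functions in which the
query radius is tied neither to $\epsilon$ nor to the radius of local
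smoothness. For LQR we show that the query radius can \emph{grow} with the
state dimension. We then prove that the resulting rates cannot be improved.

\paragraph{Main Theorem (informal).}
\emph{For a well-conditioned system with $m$ states and $k\le m$ controls,
$\Otil(C_m m^2k^2/\epsilon)$ one-point cost evaluations give an
$\epsilon$-optimal policy with high probability if the noise has squared norm
at most $C_m$, and $\Otil(m^{5/2}k^{3/2}/\epsilon)$ suffice if it is Gaussian.
Up to logarithmic factors, the first rate is optimal under random
initialization, and the second under both random initialization and additive
noise.}

\section{Background and problem set-up}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\fro{\cdot}$
for the Frobenius norm. The letters $c,C$ denote positive universal constants
whose values may differ between occurrences.

\subsection{Optimization background}\label{sec:opt}

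Let $f(x)=\EE[F(x,\xi)]$ be defined on a subset of $\RR^d$, with minimum
$f^*$. A query at $x$ returns $F(x,\xi)$ for a fresh copy of $\xi$. We are
given a point $x_0$ and a number $\Delta_0\ge f(x_0)-f^*$, and we set
$\Gs^0=\{x: f(x)-f^*\le\Delta_0\}$.

\begin{definition}[Local smoothness and PL]\label{def:smooth}
The function $f$ is $(\phi_0,\lambda_0,\rho_0,\mu)$-regular if, for each
$x\in\Gs^0$, it is finite and differentiable at all $y$ with
$\|y-x\|\le\rho_0$, and for these $y$,
\[
\|\nabla f(y)-\nabla f(x)\|\le\phi_0\|y-x\|,\qquad
\mu\,(f(x)-f^*)\le\|\nabla f(x)\|^2\le\lambda_0^2 .
\]
\end{definition}

These are the curvature conditions of~\cite{malik}. By the lower bound
of~\cite{shamir}, they alone cannot give a rate below $\epsilon^{-2}$. We add
a condition that LQR satisfies automatically. Below, $u$ is uniform on the
unit sphere.

\begin{definition}[Analyticity along most lines]\label{def:lines}
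The function $f$ is $(\bar r,M,p)$-analytic if for each $x\in\Gs^0$ there is a
set $\Us_x$ with $\mathbb P(u\notin\Us_x)\le p$ such that, for $u\in\Us_x$,
the map $t\mapsto f(x+tu)-f(x)$ on $[-\bar r,\bar r]$ extends holomorphically
to the disc $|t|\le\bar r$, with modulus at most $M$. The oracle has variance
$\sigma^2$ within radius $r$ if
\[
\EE\big[1_{u\in\Us_x}\var\big(F(x+tu,\xi)\mid u\big)\big]\le\sigma^2
\qquad\text{for all }x\in\Gs^0,\ t\in[-r,r].
\]
\end{definition}

Nothing is assumed along the other directions, where $f$ may be infinite.

\subsection{Optimal control background}

A policy $K\in\RR^{k\times m}$ applies the control $a_t=-Ks_t$, so the search
space has dimension $D=mk$. The cost of a rollout is
\[
Y(K)=\sum_{t\ge0}\gamma^t\big(s_t^\top Qs_t+a_t^\top Ra_t\big).
\]
We study the two models of~\cite{malik}. Under \emph{random initialization},
$s_{t+1}=As_t+Ba_t$, $s_0\sim\mathcal D$ and $\gamma\in(0,1]$. Under
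\emph{noisy dynamics}, $s_{t+1}=As_t+Ba_t+z_t$, $s_0=0$, the $z_t$ are i.i.d.\
from $\mathcal D$, and $\gamma\in(0,1)$. A policy is \emph{$\epsilon$-optimal}
if $\EE Y(K)-\EE Y(K^*)\le\epsilon$, where $K^*$ is the optimal policy.

Put $\bar B=\sqrt\gamma B$ and $G_K=\sqrt\gamma(A-BK)$. We call a real or
complex matrix $K$ \emph{stable} if $G_K$ has spectral radius below one. For
stable $K$, define
\[
P_K=\sum_{t\ge0}(G_K^t)^\top(Q+K^\top RK)G_K^t,\qquad \Cost(K)=\tr P_K .
\]
Transposes are not conjugated, so $\Cost$ is a rational function with no poles
at stable policies. We treat both models at once by setting
\[
(F,\chi)=(Y,\,1)\ \text{ under random initialization},\qquad
(F,\chi)=\big(\tfrac{1-\gamma}{\gamma}Y,\,1-\gamma\big)\ \text{ under noisy dynamics}.
\]
Then $\EE F(K)=\Cost(K)$ in both models~\cite[Lemma 4]{malik}, and $K$ is
$\epsilon$-optimal whenever $\Cost(K)-\Cost(K^*)\le\chi\epsilon$.

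\paragraph{Problem class}
For $\kappa\ge2$, let $\Class(m,k,\kappa)$ consist of the systems and initial
policies $K_0$ with
\[
Q\succeq I,\quad R\succeq I,\quad
\max\big\{\|B\|,\ \|R\|,\ \|P_{K^*}\|,\ \Cost(K_0)-\Cost(K^*)\big\}\le\kappa .
\]
After the cost is rescaled, every instance with $Q,R\succ0$ and a stable $K_0$
belongs to such a class. We write $a\lesssim b$ if $a\le\kappa^Cb$. This
notation hides no dependence on $m$, $k$ or $\gamma$.

\paragraph{Noise}
A draw $v\sim\mathcal D$ has mean zero and identity covariance, and satisfies
one of the following.
\begin{itemize}
\item[(N1)] $\EE\|v\|^4\le mC_m$. This forces $C_m\ge m$, and is implied by
the assumption $\|v\|^2\le C_m$ of~\cite{malik}.
\item[(N2)] $\var(v^\top\Phi v)\le\kappa\fro{\Phi}^2$ for all symmetric
$\Phi$. This holds for Gaussian vectors, and implies (N1) with $C_m=m+\kappa$.
\end{itemize}

\subsubsection{Some properties of the LQR cost function}

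The following lemmas concern $f=\Cost$ for an instance in
$\Class(m,k,\kappa)$, with $\Delta_0=\kappa$ and the Frobenius norm on
policies. They are proved in Appendix~\ref{app:lqr}. The first is a version of
known properties~\cite{fazel,malik} with dimension-free constants.

\begin{lemma}[LQR is regular]\label{lem:regular}
The function $\Cost$ is regular with
$\phi_0,\lambda_0,1/\rho_0,1/\mu\lesssim1$. All complex policies within
distance $\rho_0$ of $\Gs^0$ are stable. Under (N1), the real ones satisfy
$\var F(K)\lesssim mC_m$.
\end{lemma}

\begin{lemma}[LQR is analytic along long random lines]\label{lem:lines}
For each $L\ge1$, the function $\Cost$ is $(\bar r,M,e^{-L})$-analytic with
\[
\bar r^2=\frac{m}{\kappa^C(1+L/k)},\qquad M=\kappa^C\,\bar r(1+\bar r).
\]
Moreover, $K+tU$ is stable whenever $K\in\Gs^0$, $U\in\Us_K$ and $|t|\le\bar r$.
\end{lemma}

\begin{lemma}[Variance along these lines]\label{lem:var}
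Within radius $r\le\bar r$, the oracle $F$ has variance
$\sigma^2\lesssim\chi\,mC_m$ under (N1), and
$\sigma^2\lesssim\chi\,\big(m+r^4/(m\wedge k)\big)$ under (N2).
\end{lemma}

\subsubsection{Stochastic zero-order oracle in LQR}

An algorithm knows $m,k,\gamma,\kappa,C_m$ and $K_0$. It chooses real policies
adaptively, possibly at random, and for each receives an independent copy of
$Y(K)\in[0,\infty]$. It sees no states, controls or per-step costs. This is
the one-point oracle of~\cite{malik}.

\section{Main results}

We first give the algorithm and its general guarantee, then the consequences
for LQR, and finally the lower bounds.

\subsection{Stochastic zero-order algorithm}

For an integer $q\ge1$ and $j=1,\dots,2q$, let
\[
\theta_j=\frac{(2j-1)\pi}{2q},\qquad t_j=\sin\theta_j,\qquad
w_j=\frac{(-1)^{j+1}}{4q\sin^2(\theta_j/2)} .
\]
The interpolation formula of M.~Riesz~\cite[Ch.~X, \S3]{zygmund} states that
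$\psi'(0)=\sum_jw_j\psi(\theta_j)$ for trigonometric polynomials $\psi$ of
degree at most $q$, and that $\sum_j|w_j|=q$. Taking
$\psi(\theta)=a(\sin\theta)$ gives
\begin{equation}\label{eq:riesz}
a'(0)=\sum_{j}w_j\,a(t_j)\quad\text{for every polynomial $a$ of degree at most }q .
\end{equation}
Given $x$ and a radius $r$, draw $u$ uniformly from the unit sphere, let
$\bar F_j$ be the average of $\lceil|w_j|\rceil$ queries at $x+rt_ju$, and set
\begin{equation}\label{eq:est}
g(x)=\frac dr\Big(\sum_{j=1}^{2q}w_j\bar F_j\Big)u .
\end{equation}
This uses at most $3q$ queries, each with its own noise.

We aggregate estimates by the method of Nemirovsky and Yudin~\cite{ny}. The
\emph{median} of $J$ vectors is one of them that is the center of the smallest
ball containing more than half of them. Suppose the vectors are independent,
and each is within $\tau$ of a target with probability at least $3/4$. Then
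\begin{equation}\label{eq:median}
\text{the median is within $3\tau$ of the target with probability at least }1-e^{-J/8}.
\end{equation}
Indeed, by Hoeffding's inequality, with this probability more than half are
within $\tau$. The selected ball then has radius at most $2\tau$ and contains
one of those.

\begin{algorithm}[h]
\caption{Wide-Radius Zero-Order Method}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0$, step size $\eta$, radius $r$, degree $q$, horizon $T$, batch parameters $(n_t,J_t)_{t<T}$
\For{$t=0,\dots,T-1$}
\State Form $J_t$ averages, each of $n_t$ fresh copies of $g(x_t)$
\State $x_{t+1}\gets x_t-\eta\,\hat g_t$, where $\hat g_t$ is the median of these averages
\EndFor
\State \Return $x_T$ (or stop and return $x_0$ if some query is infinite)
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees}

Fix $\epsilon\in(0,\Delta_0)$, $\delta\in(0,1)$ and $r\le\bar r/2$. We use the
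parameters
\begin{gather*}
\eta=\min\Big\{\frac1{\phi_0},\frac1\mu,\frac{\rho_0}{2\lambda_0+\sqrt{\mu\Delta_0}}\Big\},\qquad
\alpha=\frac{\eta\mu}4,\qquad \epsilon_t=(1-\alpha)^t\Delta_0,\qquad
T=\min\{t:\epsilon_t\le\epsilon\},\\
q=\bigg\lceil\frac{\log\big(2+\frac{10^4dM^2}{\bar r^2\mu\epsilon}\big)}{\log(\bar r/r)}\bigg\rceil,\qquad
n_t=\Big\lceil1000\Big(d+\frac{d^2q\sigma^2}{r^2\mu\epsilon_t}\Big)\Big\rceil,\qquad
J_t=\Big\lceil8\log\frac{4(T-t)^2}{\delta}\Big\rceil .
\end{gather*}
The algorithm makes at most $N=3q\sum_{t<T}n_tJ_t$ queries.

\begin{theorem}\label{thm:main}
Suppose that $f$ is regular and $(\bar r,M,p)$-analytic, that the oracle has
variance $\sigma^2$ within radius $r$, and that $p\le\delta/(2N)$. Then with
probability at least $1-\delta$, Algorithm~\ref{alg} keeps all iterates in
$\Gs^0$, draws only directions in the sets $\Us_{x_t}$, and returns a point
with $f(x_T)-f^*\le\epsilon$. Moreover,
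\begin{equation}\label{eq:N}
N\le C\,\frac{d^2\sigma^2q^2}{\eta\mu^2r^2\epsilon}\log\frac{2}{\alpha\delta}
+C\,dqT\log\frac{2T}{\delta}.
\end{equation}
\end{theorem}

Both $q$ and $T$ are logarithmic in $1/\epsilon$. The main theorem
of~\cite{malik} has the same factor $1/(r^2\epsilon)$ in the one-point
setting, but requires $r=\mathcal O(\sqrt\epsilon)$ and $r\le\rho_0$. Removing
the first restriction improves the dependence on $\epsilon$. Removing the
second gives the optimal dependence on dimension.

\subsection{Consequences for LQR optimization}

Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and
$L_0=\log\frac{\kappa mkC_m}{\chi\epsilon\delta}$. The three results in this
section hold for all $m$ and $k$, for every instance in $\Class(m,k,\kappa)$,
and in both models.

\begin{corollary}[One-point, bounded noise]\label{cor:bounded}
Under (N1), Algorithm~\ref{alg} can be tuned to make
\[
N\lesssim\frac{C_m\,m^2k^2}{\epsilon}\,L_0^4
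\]
queries so that, with probability at least $1-\delta$, every queried policy is
stable and the output is $\epsilon$-optimal.
\end{corollary}

\begin{corollary}[One-point, Gaussian noise]\label{cor:gauss}
Under (N2), the same conclusion holds with
\[
N\lesssim\sqrt{\frac{m}{m\wedge k}}\cdot\frac{m^2k^2}{\epsilon}\,L_0^4 .
\]
\end{corollary}

The logarithms in $1/\epsilon$ can be removed at a polynomial price in the
other parameters, by fitting rational functions instead of polynomials.

\begin{theorem}\label{thm:nolog}
Under (N1), there is an algorithm that makes at most
$(\kappa mkC_m)^C\log(2/\delta)/(\chi\epsilon)$ queries and satisfies the
conclusion of Corollary~\ref{cor:bounded}.
\end{theorem}

\subsection{Minimax lower bounds}

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $1\le k\le m$, $\gamma\ge1/2$ and $\epsilon\le c$. Suppose that an
algorithm makes at most $N$ queries and, on every instance in
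$\Class(m,k,4)$, returns an $\epsilon$-optimal policy with probability at
least $3/4$.
\begin{itemize}
\item[(a)] If $\mathcal D=\mathcal N(0,I)$, then in either model
$N\ge c\,m^{5/2}k^{3/2}/\epsilon$.
\item[(b)] For each $C_m\ge2m$ there is a distribution $\mathcal D$ with
$\|v\|^2\le C_m$ almost surely for which, under random initialization,
$N\ge c\,C_m m^2k^2/\epsilon$.
\end{itemize}
Both bounds hold even if the algorithm knows $A$, $B$, $R$ and $\mathcal D$.
\end{theorem}

Table~\ref{tab} compares these results with the earlier guarantees.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Noise and model & Malik et al.~\cite{malik} & Upper bound & Lower bound\\ \hline
Bounded, random initialization & $C_m^2m^4k^2/\epsilon^2$ & $C_mm^2k^2/\epsilon$ & $C_mm^2k^2/\epsilon$\\
Bounded, noisy dynamics & $C_m^2m^5k^2/\epsilon^2$ & $C_mm^2k^2/\epsilon$ & open\\
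Gaussian, random initialization & $m^6k^2/\epsilon^2$ & $m^{5/2}k^{3/2}/\epsilon$ & $m^{5/2}k^{3/2}/\epsilon$\\
Gaussian, noisy dynamics & $m^7k^2/\epsilon^2$ & $m^{5/2}k^{3/2}/\epsilon$ & $m^{5/2}k^{3/2}/\epsilon$\\ \hline
\end{tabular}
\caption{One-point complexity for $k\le m$ and fixed $\kappa,\gamma$, up to
logarithmic factors. The entries for~\cite{malik} come from their
Corollaries~1 and~3, with $\Cost(K_0)\asymp m$, with their curvature parameters
treated as constants, and with $C_m\approx m$ for Gaussian noise.}
\label{tab}
\end{table}

\paragraph{Dependence on $\epsilon$:}
In the settings of Theorem~\ref{thm:lower}, with all other parameters fixed,
Theorems~\ref{thm:nolog} and~\ref{thm:lower} show that the complexity is
exactly of order $1/\epsilon$.

\paragraph{Dependence on dimension:}
The fractional exponents arise from the choice of radius. With Gaussian noise
and $k\le m$, the ratio $\sigma^2/r^2$ is proportional to $m/r^2+r^2/k$, which
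is smallest at $r=(mk)^{1/4}$. In a broad regime the result is sharp up to
constants. Fix $\kappa\ge4$ and $a>0$, and suppose that $k\le m^{1-a}$ and
$m^{-1/a}\le\epsilon\le c$. Then the complexity under Gaussian random
initialization is $\Theta(m^{5/2}k^{3/2}/\epsilon)$ with no logarithmic
factor; see Section~\ref{sec:corproof}.

\paragraph{Dependence on discount and initialization:}
At fixed $\kappa$, the discount enters the corollaries only through $L_0$,
although the cost under noisy dynamics scales as $1/(1-\gamma)$. An initial gap
larger than $\kappa$ costs only an additive term that is independent of
$\epsilon$: run the algorithm once with $\kappa$ enlarged to that gap and
$\epsilon=1$, then restart from its output.

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a deterministic statement about one step.

\begin{lemma}\label{lem:step}
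If $f(x_t)-f^*\le\epsilon_t$ and
$\|\hat g_t-\nabla f(x_t)\|^2\le\frac14\big(\|\nabla f(x_t)\|^2+\mu\epsilon_t\big)$,
then $f(x_{t+1})-f^*\le\epsilon_{t+1}$.
\end{lemma}

\begin{proof}
Write $\nabla=\nabla f(x_t)$. The step has length at most
$\eta(\frac32\lambda_0+\frac12\sqrt{\mu\Delta_0})\le\rho_0$. Local smoothness
and $\eta\phi_0\le1$ give
\[
f(x_{t+1})-f(x_t)\le-\eta\langle\nabla,\hat g_t\rangle+\frac\eta2\|\hat g_t\|^2
=-\frac\eta2\|\nabla\|^2+\frac\eta2\|\hat g_t-\nabla\|^2
\le-\frac{3\eta}8\|\nabla\|^2+\frac{\eta\mu}8\epsilon_t .
\]
By the PL inequality, the new gap is at most
$(1-\frac{3\eta\mu}8)\epsilon_t+\frac{\eta\mu}8\epsilon_t=\epsilon_{t+1}$.
\end{proof}

Fix $t<T$ and condition on an iterate $x=x_t$ with $f(x)-f^*\le\epsilon_t$.
Let $\nabla=\nabla f(x)$. Let $\tilde g$ equal $g(x)$ if $u\in\Us_x$ and zero
otherwise.

\paragraph{Bias:}
Let $u\in\Us_x$. By Cauchy's estimates and $r\le\bar r/2$, the function
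$s\mapsto f(x+rsu)$ differs on $[-1,1]$ from its Taylor polynomial of degree
$q$ by at most $2M(r/\bar r)^{q+1}$. Hence~\eqref{eq:riesz} gives
\[
\Big|\frac1r\sum_jw_jf(x+rt_ju)-\langle\nabla,u\rangle\Big|
\le\frac{2M}{\bar r}\,q\Big(\frac r{\bar r}\Big)^{q}
\le\frac{3M}{\bar r}\Big(\frac r{\bar r}\Big)^{q/2}=:b,
\]
where we used $q2^{-q/2}\le3/2$. The choice of $q$ ensures
$db^2\le\mu\epsilon/1000\le\mu\epsilon_t/1000$. Since $\EE[uu^\top]=I/d$, any
scalar function $\psi$ with $|\psi|\le b$ satisfies
$\|d\,\EE[\psi(u)u]\|\le\sqrt d\,b$. Therefore
\[
\|\EE\tilde g-\nabla\|\le dp\,\|\nabla\|+\sqrt d\,b .
\]

\paragraph{Second moment:}
The queries are independent given $u$, and
$\sum_jw_j^2/\lceil|w_j|\rceil\le q$. Thus
\[
\EE\|\tilde g\|^2\le2d\|\nabla\|^2+2d^2b^2+d^2q\sigma^2/r^2 .
\]

\paragraph{Putting the pieces together:}
Let $a^2=\|\nabla\|^2+\mu\epsilon_t$. As $N\ge1000d$, we have $dp\le1/2000$.
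An average of $n_t$ copies of $\tilde g$ therefore estimates $\nabla$ with mean
squared error at most
\[
2d^2p^2\|\nabla\|^2+2db^2+\frac{2\|\nabla\|^2+2db^2+\mu\epsilon_t}{1000}\le\frac{a^2}{144}.
\]
By Markov's inequality, it is within $a/6$ of $\nabla$ with probability at
least $3/4$. By~\eqref{eq:median}, except with probability
$e^{-J_t/8}+n_tJ_tp$, all directions drawn in this iteration lie in $\Us_x$
and $\|\hat g_t-\nabla\|\le a/2$. Lemma~\ref{lem:step} then applies. By
induction, the total failure probability is at most
$\sum_{i\ge1}\delta/(4i^2)+Np\le\delta$.

To count queries, note that $J_{T-i}\le C\log(2i/\delta)$ and
$1/\epsilon_{T-i}\le(1-\alpha)^{i-1}/\epsilon$ for $1\le i\le T$. Jensen's
inequality for the geometric distribution gives
$\sum_{i\ge1}(1-\alpha)^{i-1}\log\frac{2i}\delta\le\frac1\alpha\log\frac2{\alpha\delta}$,
and~\eqref{eq:N} follows. \qed

\subsection{Proof of Corollaries~\ref{cor:bounded} and~\ref{cor:gauss}}
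\label{sec:corproof}

Apply Theorem~\ref{thm:main} to $\Cost$ with accuracy $\chi\epsilon$, using
Lemmas~\ref{lem:regular}--\ref{lem:var} with $L=C_1L_0$. Then
$1/\eta\lesssim1$, $T\lesssim L_0$ and $q\le1+CL_0/\log(\bar r/r)$, so
\begin{equation}\label{eq:fine}
N\lesssim\frac{D^2q^2}{\epsilon}\cdot\frac{\sigma^2}{\chi r^2}\cdot\log\frac2\delta+DL_0^3 .
\end{equation}
We choose the radius as follows:
\begin{align*}
\text{(N1):}&\quad r=\bar r/2,
&&\frac{\sigma^2}{\chi r^2}\lesssim C_m\Big(1+\frac Lk\Big);\\
\text{(N2):}&\quad r^2=\min\big\{\bar r^2/4,\ \sqrt{m(m\wedge k)}\big\},
&&\frac{\sigma^2}{\chi r^2}\lesssim\sqrt{\frac m{m\wedge k}}+\frac Lk .
\end{align*}
In both cases $N\le e^{CL_0}L^4$, with $C$ independent of $C_1$. Hence
$e^{-L}\le\delta/(2N)$ when $C_1$ is a large enough universal constant. The
stated bounds follow from~\eqref{eq:fine}, and stability of the queries from
Lemma~\ref{lem:lines}.

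Finally, consider Gaussian random initialization with $\kappa$ and $a$ fixed,
$\delta=1/4$, $k\le m^{1-a}$ and $\epsilon\ge m^{-1/a}$. Then
$L=\mathcal O(\log m)$ and $\bar r^2/r^2=\Omega(m^{a/2}/\log m)$, so
$q=\mathcal O(1)$. Also $L/k=\mathcal O(\sqrt{m/k})$ and
$L_0^3=\mathcal O(D)$. Thus~\eqref{eq:fine} is
$\mathcal O(m^{5/2}k^{3/2}/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:nolog}}

We keep the gradient steps and the sequence $\epsilon_t$, with final accuracy
$\chi\epsilon$, and change only the gradient estimate. Let $K\in\Gs^0$ be the
iterate at time $t$, and let $U$ be one of the $D$ coordinate matrices. Put
$q_0=2m^2$, $q=2q_0$ and $r=\rho_0/(3q_0)$.

Cramer's rule applied to the Lyapunov equation gives
$\Cost(K+rsU)=a(s)/b(s)$, where $a,b$ are real polynomials of degree at most
$q_0$. Here $b(s)$ is $\det(I-G_{K+rsU}\otimes G_{K+rsU})$, normalized so that
$b(0)=1$. By Lemma~\ref{lem:regular}, $b$ has no zeros in $|s|\le3q_0$.
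Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients,
we get $\|b-1\|_1\le(1+\frac1{3q_0})^{q_0}-1\le\frac12$.

Suppose we have numbers $y_s$ within $\tau$ of $a(s)/b(s)$ at each node
$s\in\{0,t_1,\dots,t_{2q}\}$. By linear programming, find $\hat a,\hat b$ of
degree at most $q_0$ with
\[
\hat b(0)=1,\qquad\|\hat b-1\|_1\le\tfrac12,\qquad
|\hat a(s)-y_s\hat b(s)|\le\tau\,\hat b(s)\ \text{ at each node}.
\]
The pair $(a,b)$ is feasible. Both $b$ and $\hat b$ lie in $[\frac12,\frac32]$
on $[-1,1]$. The polynomial $e=\hat ab-a\hat b$ has degree at most $q$, and so
$|e|\le\frac92\tau$ at each node implies $|e'(0)|\le\frac92q\tau$
by~\eqref{eq:riesz}. Therefore
\[
\big|(\hat a/\hat b)'(0)-(a/b)'(0)\big|
=\big|e'(0)-e(0)\big(b'(0)+\hat b'(0)\big)\big|\le\tfrac92(q+1)\tau .
\]
Take $\tau=r\sqrt{\mu\epsilon_t/D}/(9(q+1))$, and use $(\hat a/\hat b)'(0)/r$
as the corresponding coordinate of $\hat g_t$. Then
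$\fro{\hat g_t-\nabla\Cost(K)}^2\le\mu\epsilon_t/4$, and Lemma~\ref{lem:step}
applies.

Let $\sigma^2\lesssim mC_m$ be the variance bound of Lemma~\ref{lem:regular}.
We compute each $y_s$ as the median of
$\lceil8\log(2D(2q+1)(T-t)^2/\delta)\rceil$ averages of
$\lceil36\sigma^2/\tau^2\rceil$ queries. By~\eqref{eq:median} and a union
bound, all estimates in all iterations are accurate with probability at least
$1-\delta$. (If a query is infinite or a program is infeasible, we stop.)
Iteration $t$ uses at most
$(\kappa mkC_m)^C\epsilon_t^{-1}\log(2(T-t)/\delta)$ queries. Summing as in
the proof of Theorem~\ref{thm:main} completes the argument. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a matrix $\Theta$ in the state cost, and show that one rollout carries
little Fisher information about it. Combining the van Trees
inequality~\cite{gill} with a bound on the trace of the Fisher information is
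a method familiar from estimation under communication
constraints~\cite{barnes}. The work here lies in bounding the trace uniformly
over all policies.

\paragraph{The instances:}
Let $m_1=\min\{k,\lfloor m/2\rfloor\}$, $m_2=m-m_1$ and $d_0=m_1m_2\ge D/6$.
Split the state as $s=(y,x)\in\RR^{m_1}\times\RR^{m_2}$. For
$\Theta\in\RR^{m_1\times m_2}$ with $\fro\Theta\le1$, let
\[
\sqrt\gamma A=\begin{pmatrix}0&0\\0&\frac12I\end{pmatrix},\quad
\sqrt\gamma B=\begin{pmatrix}I_{m_1}&0\\0&0\end{pmatrix},\quad
Q=\begin{pmatrix}2I&\Theta\\\Theta^\top&2I\end{pmatrix},\quad R=I,\quad K_0=0 .
\]
From now on we absorb the factor $\gamma^{t/2}$ into $s_t=(y_t,x_t)$ and
$a_t$. Without noise, $x_{t+1}=x_t/2$, and $y_{t+1}$ equals the vector $a$ of
the first $m_1$ controls. This vector contributes
$3\|a\|^2+a^\top\Theta x_t$ to the cost and has no later effect. Hence $K^*$
has upper right block $\Theta/6$ and is zero elsewhere, and
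$\Cost(0)-\Cost(K^*)=\fro\Theta^2/9$. Also $I\preceq Q\preceq3I$,
$\|P_{K^*}\|\le\|P_0\|\le4$ and $\|B\|\le\sqrt2$. So these instances lie in
$\Class(m,k,4)$.

For part (b), we take $s_0=\iota\sqrt{C_m\zeta/2}\;\omega$ with three
independent factors: $\omega$ is uniform on the unit sphere, $\iota$ is
Bernoulli with mean $2m/C_m$, and $\zeta$ has density
$\pi_0(\zeta)=2\cos^2(\pi(\zeta-1))$ on $[\frac12,\frac32]$. This vector is
centered, has identity covariance, and satisfies $\|s_0\|^2\le C_m$.

\paragraph{Information in one query:}
Unstable policies are uninformative. For such a policy, the initial states of
finite cost form a proper subspace, so $Y=\infty$ almost surely, except that
$Y=0$ when $\iota=0$. Under noisy dynamics, given $z_1,z_2,\dots$, the values
of $z_0$ with finite cost lie in a proper affine subspace, and again
$Y=\infty$ almost surely.

For a stable policy and fixed noise, $Y$ is affine in $\Theta$, with gradient
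$W=2\sum_ty_tx_t^\top$. Set $H=1$ under random initialization and
$H=\lceil20/(1-\gamma)\rceil$ under noisy dynamics. The next lemma is proved in
Appendix~\ref{app:info}.

\begin{lemma}\label{lem:info}
For every stable $K$ and $\fro\Theta\le1$, there is a random matrix $S$,
vanishing on $\{Y=0\}$, such that $\EE[\psi'(Y)W]=\EE[\psi(Y)S]$ for all
bounded $C^1$ functions $\psi$ with bounded derivative. Moreover
$\EE\fro S^2\le\mathcal I$, where $\mathcal I=CH\sqrt{k/m}$ in case (a) and
$\mathcal I=C/C_m$ in case (b).
\end{lemma}

\paragraph{A Bayesian lower bound:}
Let $\upsilon\le1$ and $\upsilon_0=\upsilon/\sqrt{d_0}$. Draw the entries of
$\Theta$ independently from the density
$\upsilon_0^{-1}\cos^2(\pi\theta/(2\upsilon_0))$ on
$[-\upsilon_0,\upsilon_0]$, whose Fisher information is $\pi^2/\upsilon_0^2$.
Then $\fro\Theta\le\upsilon$. We claim that every bounded estimator based on
$N'$ adaptive queries satisfies
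\begin{equation}\label{eq:vt}
\EE\fro{\hat\Theta-\Theta}^2\ge\frac{d_0^2}{N'\mathcal I+\pi^2d_0^2/\upsilon^2}.
\end{equation}

First add independent $\mathcal N(0,\tau^2)$ noise, with density
$\varphi_\tau$, to each answer in $(0,\infty)$. The answers $0$ and $\infty$
are kept as separate symbols; their probabilities do not depend on $\Theta$.
For a stable query, the remaining answers have the positive density
$\EE[\varphi_\tau(y-Y);\,Y>0]$. It is $C^1$ in $\Theta$, and by
Lemma~\ref{lem:info} its gradient is $\EE[\varphi_\tau(y-Y)S]$. So the score
of an answer is the conditional expectation of $S$ given that answer. It has
second moment at most $\mathcal I$, and mean zero (take $\psi=1$).

Let $\Gamma$ be the gradient in $\Theta$ of the logarithm of prior times
likelihood. Given $\Theta$ and the algorithm's random seed, the scores of
successive answers are martingale differences. Hence
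$\EE\fro\Gamma^2\le N'\mathcal I+\pi^2d_0^2/\upsilon^2$. The prior vanishes on
the boundary of its support, so integration by parts gives
$\EE\langle\hat\Theta-\Theta,\Gamma\rangle=d_0$. Cauchy--Schwarz now
proves~\eqref{eq:vt} for the smoothed answers.

For each $K$ and $\Theta$, the law of $Y$ on $(0,\infty)$ is absolutely
continuous, so the smoothed answer converges to the true one in total
variation as $\tau\to0$. The distance between the two transcripts is at most
the expected sum of these distances along the unsmoothed run. It tends to zero
by dominated convergence, which proves~\eqref{eq:vt}.

\paragraph{Conclusion:}
An $\epsilon$-optimal policy $\hat K$ satisfies
$\Cost(\hat K)-\Cost(K^*)\le\epsilon':=42\epsilon/H$ in both models. By
inequality~\eqref{eq:growth} below, $\fro{\hat K-K^*}^2\le\epsilon'$, so six
times its upper right block is within $6\sqrt{\epsilon'}$ of $\Theta$. Run the
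algorithm $48$ times, take the median of these estimates, and project it onto
the ball of radius $\upsilon$. Choose $\upsilon^2=32400\,\epsilon'$, which is
at most one because $\epsilon\le c$. By~\eqref{eq:median},
\[
\EE\fro{\hat\Theta-\Theta}^2\le324\,\epsilon'+4e^{-6}\upsilon^2\le\upsilon^2/50 .
\]
Comparing with~\eqref{eq:vt} for $N'=48N$ gives
$N\ge c\,d_0^2/(\mathcal I\upsilon^2)\ge c\,D^2H/(\mathcal I\epsilon)$. The
two values of $\mathcal I$ yield (a) and (b). \qed

\section{Discussion}

We have found the minimax complexity of LQR under one-point cost feedback, up
to logarithmic and conditioning factors, for Gaussian noise in both models and
for bounded random initial states. The optimal method uses perturbations that
are large, because a random perturbation is nearly orthogonal to the
directions in which the controls move the state. The general theorem uses no
other structure of LQR, and may apply to other objectives that are well behaved
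along most lines.

Several questions remain. We have not proved a matching lower bound for bounded
additive noise or for $k\gg m$, and we have not optimized the powers of
$\kappa$. We do not know whether the optimal dependence on dimension can be had
without logarithmic factors for all $\epsilon$. Finally, our lower bounds use
the fact that $Q$ is unknown, as it is in~\cite{malik}. The problem with known
costs and unknown dynamics may behave differently.

\appendix

\section{Properties of the LQR cost function}\label{app:lqr}

\subsection{A perturbation bound}

For a real stable $K$, write $G=G_K$, $P=P_K$, $R_K=R+\bar B^\top P\bar B$ and
$E_K=RK-\bar B^\top PG$. For a complex matrix $Z$, let $X_t=(G-\bar BZ)^t$ and
$V_t=ZX_t$. If $K+Z$ is stable, subtracting the two Lyapunov equations gives
the cost difference identity of~\cite{fazel}:
\begin{equation}\label{eq:diff}
P_{K+Z}-P=\sum_{t\ge0}\big(V_t^\top E_KX_t+X_t^\top E_K^\top V_t+V_t^\top R_KV_t\big).
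\end{equation}
The Riccati equation gives $E_{K^*}=0$. Using~\eqref{eq:diff} with base point
$K^*$, we find that every real stable $K$ satisfies
\begin{equation}\label{eq:growth}
P_K\succeq P_{K^*},\qquad\fro{K-K^*}^2\le\Cost(K)-\Cost(K^*).
\end{equation}

Now fix $K\in\Gs^0$. Then $\fro{P-P_{K^*}}\le\tr(P-P_{K^*})\le\kappa$, so
$I\preceq P\preceq2\kappa I$. From
$G^\top PG\preceq P-I\preceq(1-\frac1{2\kappa})P$, we obtain
\[
\sum_{t\ge0}\|G^t\|\le h:=6\kappa^{3/2}.
\]
Also $\|R_K\|\lesssim1$, and the identity
$E_K=R_K(K-K^*)-\bar B^\top(P-P_{K^*})G_{K^*}$ gives $\fro{E_K}\lesssim1$.

We use a small-gain argument~\cite{zames}. Define the loop gain
\[
\ell(Z)=\sum_{t\ge0}\|ZG^t\bar B\| .
\]
This is a seminorm, and $\ell(Z)\le h\kappa\fro Z$. Suppose that
$\ell(Z)\le1/2$. We have
\[
X_t=G^t-\sum_{j<t}G^{t-1-j}\bar BV_j,\qquad
V_t=ZG^t-\sum_{j<t}ZG^{t-1-j}\bar BV_j .
\]
Multiply on the right by any matrix $\Omega$, take norms, and sum over a finite
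range of $t$. In the second identity the convolution term can be absorbed into
the left side. For both the spectral and the Frobenius norm, denoted
$\|\cdot\|_\circ$, this yields
\begin{equation}\label{eq:sg}
\sum_t\|V_t\Omega\|_\circ\le2\sum_t\|ZG^t\Omega\|_\circ,\qquad
\sum_t\|X_t\Omega\|_\circ\le h\|\Omega\|_\circ+h\kappa\sum_t\|V_t\Omega\|_\circ .
\end{equation}
Taking $\Omega=I$ gives
\[
\sum_t\|V_t\|\lesssim\|Z\|,\quad\sum_t\fro{V_t}\lesssim\fro Z,\quad
\sum_t\|X_t\|\lesssim1+\|Z\|,\quad\sum_t\fro{X_t}\lesssim\sqrt m+\fro Z .
\]
In particular $K+Z$ is stable. Substituting into~\eqref{eq:diff}, we conclude
that whenever $\ell(Z)\le1/2$,
\begin{subequations}
\begin{align}
|\Cost(K+Z)-\Cost(K)|&\lesssim\fro Z\,(1+\fro Z),\label{eq:a}\\
\sum_{l\ge0}\fro{P_{K+Z}X_l}&\lesssim\sqrt m+\fro Z\,(1+\|Z\|),\label{eq:b}\\
|v^\top P_{K+Z}\,v|&\lesssim\|v\|^2+\Big(\sum_t\|ZG^tv\|\Big)^2
\quad\text{for }v\in\RR^m.\label{eq:c}
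\end{align}
\end{subequations}
For~\eqref{eq:a} we used
$|\tr(V_t^\top E_KX_t)|\le\fro{V_t}\fro{E_K}\|X_t\|$. For~\eqref{eq:b} we used
$X_tX_l=X_{t+l}$ and $V_tX_l=V_{t+l}$, and placed the Frobenius norm on one
factor $V$ in each term. For~\eqref{eq:c} we used~\eqref{eq:sg} with
$\Omega=v$.

\paragraph{Variance of a rollout:}
Let $Z$ be real and $P'=P_{K+Z}$. Under random initialization,
$F(K+Z)=v^\top P'v$. Under noisy dynamics, expanding the cost gives
\[
F(K+Z)=(1-\gamma)\Big[\sum_{i\ge0}\gamma^iz_i^\top P'z_i
+2\sum_{i<j}\gamma^{(i+j)/2}z_j^\top P'X_{j-i}z_i\Big].
\]
The summands are pairwise uncorrelated because the $z_i$ are independent and
centered. So in both models,
\begin{equation}\label{eq:var}
\var F(K+Z)\le\chi\Big[\var(v^\top P'v)+4\sum_{l\ge1}\fro{P'X_l}^2\Big].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regular}}

Let $\rho_0=1/(4h\kappa)$. On the complex ball $\fro Z\le2\rho_0$ we have
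$\ell(Z)\le1/2$. There $K+Z$ is stable, and
$|\Cost(K+Z)-\Cost(K)|\lesssim1$ by~\eqref{eq:a}. Cauchy's estimates on
complex lines bound the first and second directional derivatives on the real
ball of radius $\rho_0$, so $\lambda_0,\phi_0\lesssim1$. Lemma~3
of~\cite{fazel} states that
\[
\Cost(K)-\Cost(K^*)\le\frac{\|\Sigma^*\|}{\sigma_{\min}(R)}\fro{\nabla\Cost(K)}^2,
\qquad\Sigma^*=\sum_{t\ge0}G_{K^*}^t(G_{K^*}^t)^\top .
\]
Thus we may take $\mu=h^{-2}$. The variance bound follows
from~\eqref{eq:b},~\eqref{eq:c} and~\eqref{eq:var}. \qed

\subsection{Proof of Lemma~\ref{lem:lines}}

Write $U=\Xi/\fro\Xi$, where $\Xi\in\RR^{k\times m}$ is standard Gaussian.
Then $U$ is independent of $\fro\Xi$, and $\EE\fro\Xi\ge\sqrt{D/2}$. We use two
standard facts~\cite{vershynin}. First, an $i\times j$ standard Gaussian matrix
has expected spectral norm at most $\sqrt i+\sqrt j$, and expected squared
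spectral norm at most $C(i+j)$. Second, for $L\ge1$, a $1$-Lipschitz function
on the unit sphere of $\RR^D$ exceeds its mean by more than $C\sqrt{L/D}$ with
probability at most $e^{-L}$.

The matrix $G^t\bar B$ has rank at most $k$. By rotation invariance,
$\EE\|\Xi G^t\bar B\|\le2\sqrt k\,\|G^t\bar B\|$. Hence
$\EE\ell(U)=\EE\ell(\Xi)/\EE\fro\Xi\le3h\kappa/\sqrt m$. As $\ell$ is
$h\kappa$-Lipschitz, the set
\[
\Us_K=\Big\{U:\ \ell(U)\le Ch\kappa\sqrt{(1+L/k)/m}\Big\}
\]
has probability at least $1-e^{-L}$. If the exponent in the definition of
$\bar r$ is large enough, then $\ell(tU)\le1/2$ for all $U\in\Us_K$ and complex
$|t|\le\bar r$. This gives stability, and hence analyticity. The value of $M$
comes from~\eqref{eq:a}. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

Let $Z=tU$ with real $|t|\le r\le\sqrt m$. We have
$\EE\|U\|^2=\EE\|\Xi\|^2/D\le C/(m\wedge k)$. By~\eqref{eq:b},
\begin{equation}\label{eq:frob}
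\EE\Big[1_{U\in\Us_K}\sum_{l\ge0}\fro{P'X_l}^2\Big]\lesssim m+\frac{r^4}{m\wedge k}.
\end{equation}
Under (N2), $\var(v^\top P'v)\le\kappa\fro{P'X_0}^2$, and the claim follows
from~\eqref{eq:var}.

Under (N1), the right side of~\eqref{eq:frob} is at most $2m^2\le2mC_m$. For a
fixed vector $w$,
\[
\EE\|Uw\|^4=\frac{k(k+2)}{D(D+2)}\|w\|^4\le\frac{3\|w\|^4}{m^2}.
\]
Minkowski's inequality and~\eqref{eq:c} then give
$\EE[1_{U\in\Us_K}(v^\top P'v)^2]\lesssim(1+r^4/m^2)\,\EE\|v\|^4\lesssim mC_m$.
Again~\eqref{eq:var} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

\subsection{Reduction to scalar weights}

Let $\xi$ be the noise, that is, $s_0$ or $(z_0,z_1,\dots)$. Let $\Yo$ and
$\Xo$ be the linear maps from $\xi$ to the sequences $(y_t)$ and $(x_t)$.
Recall that $\gamma^{t/2}$ has been absorbed into the state, so that under
noisy dynamics $s_{t+1}=G_Ks_t+\gamma^{(t+1)/2}z_t$. As $K$ is stable, both
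maps are Hilbert--Schmidt operators between $\ell^2$ spaces. The cost is the
quadratic form of a trace-class operator $\Po$, and $Q\succeq I$ implies
\[
\Po\succeq\Yo^*\Yo+\Xo^*\Xo .
\]
Under random initialization, $\Po=P_K\succeq I$.

Let $(e_j)$ be an orthonormal eigenbasis of $\Po$, with eigenvalues
$\lambda_1\ge\lambda_2\ge\dots>0$. Put $g_j=\langle e_j,\xi\rangle$ and
$\beta_j=\|\Yo e_j\|^2\le\lambda_j$. In case (a), the $g_j$ are i.i.d.\
standard Gaussian. In both cases, $Y=\sum_j\lambda_jg_j^2$, and the law of
$(g_j)$ is invariant under sign changes. Expand $W=\sum_{i,j}W_{ij}g_ig_j$; the
square partial sums converge in $L^1$ by the Hilbert--Schmidt property. Sign
symmetry removes the off-diagonal terms, so that
\[
\EE[\psi'(Y)W]=\sum_jW_{jj}\,\EE[\psi'(Y)g_j^2].
\]

Let $\Phi\in\RR^{m_1\times m_2}$ have $\fro\Phi=1$, and let it act on sequences
termwise. Then $\langle\Phi,W_{jj}\rangle=2\langle\Yo e_j,\Phi\Xo e_j\rangle$.
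Moreover $\sum_j\|\Phi\Xo e_j\|^2=\EE\sum_t\|\Phi x_t\|^2$, which equals
$\frac43$ or $\frac43\cdot\frac\gamma{1-\gamma}$ according to the model, and is
at most $\frac43H$. By Cauchy--Schwarz, any scalars $c_j$ satisfy
$\fro{\sum_jc_jW_{jj}}^2\le6H\sum_j\beta_jc_j^2$.

It therefore suffices to find random variables $c_j$, vanishing on $\{Y=0\}$,
such that
\begin{equation}\label{eq:weights}
\EE[\psi'(Y)g_j^2]=\EE[\psi(Y)c_j]\quad\text{for all }\psi,
\end{equation}
and such that $\sum_j\beta_j\EE c_j^2$ is at most $C\sqrt{k/m}$ in case (a) and
$C/C_m$ in case (b). The series $S=\sum_jc_jW_{jj}$ then converges in $L^2$
and has the required properties.

\subsection{Gaussian noise}

Let $\Lambda=\sum_{j>10}\lambda_j^2$. The next lemma uses Gaussian integration
by parts. Sums that omit the largest eigenvalues play a similar role in density
bounds for weighted chi-square variables~\cite{bobkov}.

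\begin{lemma}\label{lem:stein}
For each $j$, there is a $c_j$ satisfying~\eqref{eq:weights} with
$\EE c_j^2\le C/\max\{\lambda_j^2,\Lambda\}$.
\end{lemma}

\begin{proof}
Integration by parts in $g_j$ shows that $c_j=(g_j^2-1)/(2\lambda_j)$
satisfies~\eqref{eq:weights}. This settles the case $\lambda_j^2\ge\Lambda$.

Otherwise $\Lambda>0$. Let $a_i=\min\{\lambda_i^2,\Lambda/10\}$. Then
$\Lambda\le\sum_ia_i\le2\Lambda$. For the lower bound, note that either the
first ten terms all equal $\Lambda/10$, or $a_i=\lambda_i^2$ for all $i>10$.
Choose a finite index set $\mathcal J$ that excludes $j$ and has
$\sum_{i\in\mathcal J}a_i\ge0.85\Lambda$. Let
$\Psi=\sum_{i\in\mathcal J}a_ig_i^2$. By concavity of the logarithm,
\[
\EE e^{-t\Psi}=\prod_{i\in\mathcal J}(1+2ta_i)^{-1/2}\le(1+t\Lambda/5)^{-4.25},
\quad\text{so}\quad
\EE\Psi^{-4}=\frac16\int_0^\infty t^3\,\EE e^{-t\Psi}\,dt\le\frac C{\Lambda^4}.
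\]
The vector field $b_i=a_ig_i/(2\lambda_i\Psi)$, $i\in\mathcal J$, satisfies
$\sum_ib_i\,\partial Y/\partial g_i=1$. Integration by parts
gives~\eqref{eq:weights} with
\[
c_j=g_j^2\sum_{i\in\mathcal J}\Big(g_ib_i-\frac{\partial b_i}{\partial g_i}\Big)
=g_j^2\Big[\frac1\Psi\sum_{i\in\mathcal J}\frac{a_i}{2\lambda_i}(g_i^2-1)
+\frac1{\Psi^2}\sum_{i\in\mathcal J}\frac{a_i^2}{\lambda_i}g_i^2\Big].
\]
To justify this at the singularity, replace $\Psi$ by $\Psi+\tau$ and let
$\tau\to0$, using the negative moment bound for domination.

Now $a_i/\lambda_i\le\sqrt{a_i}\le\sqrt\Lambda$. So the first sum has $L^4$
norm at most $C\sqrt\Lambda$, and the second is at most $\sqrt\Lambda\,\Psi$.
By H\"older's inequality, the bracket has $L^2$ norm at most
$C/\sqrt\Lambda$. It is independent of $g_j$, and the claim follows.
\end{proof}

Under random initialization with $m<20$, Lemma~\ref{lem:stein} gives
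$\sum_j\beta_j\EE c_j^2\le C\sum_j1/\lambda_j\le C$, which suffices. In all
other cases we claim that
\begin{equation}\label{eq:spectral}
\Lambda\ge c\,mH\qquad\text{and}\qquad\sum_{j>10}\beta_j\le C\sqrt{kH\Lambda}.
\end{equation}
Since $\lambda_j/\max\{\lambda_j^2,\Lambda\}\le\Lambda^{-1/2}$, these bounds
give the desired estimate
\[
\sum_j\beta_j\EE c_j^2\le\frac C{\sqrt\Lambda}+\frac C\Lambda\sum_{j>10}\beta_j
\le C\sqrt{\frac{kH}\Lambda}\le C\sqrt{\frac km}.
\]

\paragraph{Proof of the first bound in~\eqref{eq:spectral}:}
Under random initialization, $\Lambda\ge m-10\ge m/2$. Under noisy dynamics,
let $z_t^x$ be the $x$-component of $z_t$. Since
$\gamma^{(t+1)/2}z_t^x=x_{t+1}-x_t/2$, we have
$\|\Xo\xi\|^2\ge\frac49\sum_t\gamma^{t+1}\|z_t^x\|^2$. Hence $\Po$ has at least
$m_2H\ge20$ eigenvalues of size at least $\frac49\gamma^H$. For $\gamma\ge1/2$
we have $\gamma^{1/(1-\gamma)}\ge1/4$, so $\gamma^H\ge c$. As $m_2\ge m/2$, the
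bound follows.

\paragraph{Proof of the second bound in~\eqref{eq:spectral}:}
Consider the states of the form $s=(0,x)$ with $Ks=0$. They form a subspace
$\mathcal V$ of codimension at most $2k$, on which $G_Ks=s/2$. Inputs in
$\mathcal V$ never reach the $y$-coordinates. We deduce that the singular
values of $\Yo$ satisfy
\[
\sigma_{i+2kH}(\Yo)^2\le\tfrac12\,\sigma_i(\Yo)^2\qquad\text{for all }i\ge1 .
\]
Indeed, under random initialization $\Yo$ has rank at most $2k$. Under noisy
dynamics, restrict to $z_0,\dots,z_{H-1}\in\mathcal V$, a subspace of
codimension at most $2kH$. There $\Yo\xi$ is a delayed copy of
$\gamma^{H/2}\Yo(z_H,z_{H+1},\dots)$, and $\gamma^H\le1/2$.

Let $\Pi$ project onto the closed span of $\{e_j:j>10\}$, and let
$\varsigma_i=\sigma_i(\Yo\Pi)$. By interlacing,
$\sigma_{i+10}(\Yo)\le\varsigma_i\le\sigma_i(\Yo)$. With $i_0=2kH+10$, it
follows that $\varsigma_{i+i_0}^2\le\frac12\varsigma_i^2$. Also
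$\varsigma_i^2\le\lambda_{i+10}$, because $\Pi\Yo^*\Yo\Pi\preceq\Pi\Po\Pi$.
Therefore
\[
\sum_{j>10}\beta_j=\sum_i\varsigma_i^2\le2\sum_{i\le i_0}\lambda_{i+10}\le2\sqrt{i_0\Lambda}.
\]
This completes case (a).

\subsection{Bounded noise}

On $\{\iota=1\}$, the cost $Y$ is proportional to $\zeta$, and $g_j^2/Y$ does
not depend on $\zeta$. Integration by parts in $\zeta$ shows
that~\eqref{eq:weights} holds with
\[
c_j=-\Big(1+\frac{\zeta\pi_0'(\zeta)}{\pi_0(\zeta)}\Big)\frac{g_j^2}Y
\ \text{ on }\{\iota=1\},\qquad c_j=0\ \text{ on }\{\iota=0\}.
\]
The factor in parentheses has a bounded second moment. The ratio $g_j^2/Y$ is
homogeneous of degree zero in $\omega$, so we may replace $\omega$ by a
standard Gaussian vector $\nu$. Thus
\[
\sum_j\beta_j\EE c_j^2\le\frac{Cm}{C_m}\,\Upsilon,\qquad
\Upsilon:=\EE\frac{\sum_j\lambda_j\nu_j^4}{(\sum_i\lambda_i\nu_i^2)^2}.
\]
As $\lambda_j\ge1$, we always have $\Upsilon\le1$. For a nonincreasing function
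$\varphi\ge0$, Chebyshev's association inequality under the Gaussian law
weighted by $\nu_j^2$ gives
$\EE[\nu_j^4\varphi(\nu_j^2)]\le3\,\EE[\nu_j^2\varphi(\nu_j^2)]$. Applying this
conditionally on the other coordinates, we obtain for $m\ge3$
\[
\Upsilon\le3\,\EE\frac1{\sum_i\lambda_i\nu_i^2}\le3\,\EE\frac1{\|\nu\|^2}=\frac3{m-2}.
\]
Hence $\Upsilon\le C/m$ for all $m\ge2$, and
$\sum_j\beta_j\EE c_j^2\le C/C_m$. \qed

\begin{thebibliography}{99}\small

\bibitem{akhavan} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov.
Gradient-free optimization of highly smooth functions: improved analysis and a
new algorithm. arXiv:2306.02159, 2023.

\bibitem{bach} F.~Bach and V.~Perchet. Highly-smooth zero-th order online
optimization. In \emph{COLT}, 2016.

\bibitem{barnes} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for
learning distributions under communication constraints via Fisher information.
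\emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{bobkov} S.~G. Bobkov, A.~A. Naumov, and V.~V. Ulyanov. Two-sided
inequalities for the density function's maximum of weighted sum of chi-square
variables. arXiv:2012.10747, 2020.

\bibitem{fabian} V.~Fabian. Stochastic approximation of minima with improved
asymptotic speed. \emph{Ann. Math. Statist.}, 38, 1967.

\bibitem{fazel} M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi. Global
convergence of policy gradient methods for the linear quadratic regulator. In
\emph{ICML}, 2018.

\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{ju} C.~Ju, G.~Kotsalis, and G.~Lan. A model-free first-order method
for linear quadratic regulator with $\tilde O(1/\varepsilon)$ sampling
complexity. arXiv:2212.00084, 2022.

\bibitem{lixie} Y.~Li and C.~Xie. (Cheap) stochastic policy gradient converges
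with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{malik} D.~Malik, A.~Pananjady, K.~Bhatia, K.~Khamaru, P.~L. Bartlett,
and M.~J. Wainwright. Derivative-free methods for policy optimization:
guarantees for linear quadratic systems. arXiv:1812.08305, 2018.

\bibitem{moghaddam} A.~N. Moghaddam, A.~Olshevsky, and B.~Gharesifard. Sample
complexity of the linear quadratic regulator: a reinforcement learning lens.
arXiv:2404.10851, 2024.

\bibitem{mohammadi} H.~Mohammadi, M.~Soltanolkotabi, and M.~R. Jovanovi\'c. On
the linear convergence of random search for discrete-time LQR. \emph{IEEE
Control Syst. Lett.}, 5(3):989--994, 2021.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{polyak} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of
search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26,
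1990.

\bibitem{shamir} O.~Shamir. On the complexity of bandit and derivative-free
stochastic convex optimization. In \emph{COLT}, 2013.

\bibitem{simchowitz} M.~Simchowitz and D.~J. Foster. Naive exploration is
optimal for online LQR. arXiv:2001.09576, 2020.

\bibitem{toso} L.~F. Toso, H.~Wang, and J.~Anderson. Oracle complexity
reduction for model-free LQR: a stochastic variance-reduced policy gradient
approach. arXiv:2309.10679, 2023.

\bibitem{tu} S.~Tu and B.~Recht. The gap between model-based and model-free
methods on the linear quadratic regulator: an asymptotic viewpoint.
arXiv:1812.03565, 2018.

\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{zames} G.~Zames. On the input-output stability of time-varying
nonlinear feedback systems, Part I. \emph{IEEE Trans. Automat. Control}, 11,
1966.

\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and
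Z.~Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order
optimization. arXiv:2610.00276, 2026.

\bibitem{zygmund} A.~Zygmund. \emph{Trigonometric Series}, Vol.~II. Cambridge
University Press, 1959.

\end{thebibliography}

\end{document}
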